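# How Thin Can the Energy Shell Be? Ensemble Equivalence and Its Failure in Coding for the Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ independent integers drawn from the Zipf–Mandelbrot law $P_\beta(x)\propto(x+\alpha)^{-\beta}$, where $\alpha\ge0$ is fixed and $\alpha=0$ gives the zeta distribution. The ideal code length of the block is an affine function of the energy $\sum_i\ln(x_i+\alpha)$. We ask how thin an energy shell can be before the micro-canonical and canonical ensembles disagree.

We prove that the canonical ensemble predicts the number of micro-states, with relative error $O(N^{-1/2})$, in every shell of width between $\exp\{-N^{1/(2\beta)}/\ln^4N\}$ and $1$. Here $\beta$ is the inverse temperature of the shell, restricted to a compact subset of $(1,\infty)$. For widths $e^{-k}$ with $N^{1/\beta}\ll k\ll N$, we prove that the prediction is too large by a factor $e^{(\beta-1+o(1))k}$ in almost every shell. For the zeta distribution, $1/\beta$ is the exact threshold exponent of this second law. Whether equivalence persists between the exponents $1/(2\beta)$ and $1/\beta$ remains open.

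The proof of equivalence uses the reverse Minkowski theorem and no information about zeros of the zeta function. It also shows that for large $y$ and $\ln x\ge y\ln^9y$, the interval $(x,x+xe^{-c\sqrt y}]$ contains an integer with no prime factor above $y$. The exponent $1/2$ is the one that the standard argument obtains from the Riemann hypothesis.

## 1. Introduction

Merhav [1] observed that coding for the integers gives rise to a Hagedorn system, in which the integer $x$ has energy $\ln x$ and the partition function is $\zeta(\beta)$. One of his results is that the two ensembles of this system are equivalent. His micro-canonical ensemble counts the $N$-tuples whose energy lies in a shell of width proportional to $N$, and equivalence holds at the level of the entropy per particle.

An isolated system, however, has a sharply defined energy. This system also has a very unusual spectrum. Its levels are the logarithms of the integers, so they are exponentially close together, and their degeneracies are values of the $N$-fold divisor function, which fluctuate wildly. A sufficiently thin shell must detect this structure. The subject of this paper is the resolution at which that happens. In coding terms, we ask how finely the distribution of the ideal code length can be resolved before it stops looking continuous.

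The classical local theorems [2], [3] treat shells of fixed width, and Diophantine conditions extend them to polynomially small widths [4]. A shell of width $e^{-k}$ requires control of the characteristic function of the energy up to frequency $e^k$. This function is almost periodic, so its modulus returns arbitrarily close to $1$.

For the zeta distribution, the established remedy is to combine the Euler product with a zero-free region, as was done for related problems by Hildebrand and Tenenbaum [5] and by Hwang [6]. With the Vinogradov–Korobov region, this reaches $k=(\ln N)^{3/2-o(1)}$. The recently announced zero-free half-plane $\mathrm{Re}\,s>7/8$ [7] reaches $k=N^{1/(8\beta-7)-o(1)}$, and the Riemann hypothesis would reach $k=N^{1/(2\beta-1)-o(1)}$ (Appendix B). For a general shift $\alpha$ there is no Euler product.

Our results are the following.

1. *Equivalence in stretched-exponentially thin shells* (Sec. 4). For every fixed $\alpha\ge0$, and for $\beta$ in a compact subset of $(1,\infty)$, we give an asymptotic formula for the number of micro-states in every shell of width $e^{-k}$ with $0\le k\le N^{1/(2\beta)}/\ln^4N$. In such a shell, any $o(N)$ particles are asymptotically independent and canonical. For $\alpha=0$, our exponent exceeds the one obtained from [7] whenever $\beta>7/6$. For general $\alpha$, we know of no earlier result of this kind.

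2. *Failure of equivalence, with a sharp rate* (Sec. 5). For $N^{1/\beta}\ll k\ll N$, almost every shell has canonical probability $e^{-(\beta+o(1))k}$, rather than $e^{-(1+o(1))k}$. This is the probability with which a single particle of energy about $k$ steers the total into the shell.

3. *The location of the transition* (Sec. 5). For $\alpha=0$ and $k=N^\gamma$ with $0<\gamma<1/\beta$, almost every shell has exponentially larger probability than that. The law in item 2 therefore sets in exactly at the exponent $1/\beta$.

4. *Very smooth numbers in very short intervals* (Sec. 4.2). For large $y$ and $\ln x\ge y\ln^9y$, consecutive $y$-smooth numbers near $x$ have relative distance at most $e^{-c\sqrt y}$. Through the usual argument, [7] gives the exponent $1/8$ in place of $1/2$.

The main technical step is Proposition 2. It bounds the integral of the characteristic function over exponentially many frequencies at once, by treating the dangerous frequencies as the points of a lattice.

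## 2. Background and Notation

Fix $\alpha\ge0$. For $x=1,2,\ldots$ and $\beta>1$, let
$$\mathcal H(x)=\ln(x+\alpha),\qquad Z(\beta)=\sum_{x\ge1}e^{-\beta\mathcal H(x)},\qquad P_\beta(x)=\frac{e^{-\beta\mathcal H(x)}}{Z(\beta)}.$$
Let $\epsilon=\epsilon(\beta)$ and $v=v(\beta)$ be the mean and variance of $\mathcal H(X)$ under $P_\beta$. The map $\beta\mapsto\epsilon(\beta)$ is a smooth decreasing bijection from $(1,\infty)$ onto $(\ln(1+\alpha),\infty)$. The entropy $s(\epsilon)=\beta\epsilon+\ln Z(\beta)$ is smooth and satisfies $s'(\epsilon)=\beta$.

For independent particles $X_1,X_2,\ldots$, put $S_n=\sum_{i\le n}\mathcal H(X_i)$. Under $P_\beta$, the ideal code length of the block is $\beta S_n+n\ln Z(\beta)$ nats. The number of micro-states in a shell is
$$\Omega_n(E,\Delta)=\Bigl|\Bigl\{(x_1,\ldots,x_n):E<\sum_i\mathcal H(x_i)\le E+\Delta\Bigr\}\Bigr|.$$
For every $\beta>1$,
$$\Omega_n(E,\Delta)=Z(\beta)^ne^{\beta E}p_n(E),\qquad p_n(E):=\mathbf E_\beta\bigl\{e^{\beta(S_n-E)};\,E<S_n\le E+\Delta\bigr\}.\tag{1}$$
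The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $\alpha$ and on a fixed compact range of $\beta$.

We use one deep result. Call a Euclidean lattice *$D$-sparse* if every nonzero sublattice $\mathcal L'$ satisfies $\det\mathcal L'\ge D^{\operatorname{rank}\mathcal L'}$. The reverse Minkowski theorem of Regev and Stephens-Davidowitz [8, Theorem 1.2] states that there is an absolute constant $C_1$ such that every $1$-sparse lattice $\mathcal L$ of rank $n$ satisfies
$$\sum_{\ell\in\mathcal L\setminus\{0\}}\exp\{-C_1\ln^2(2n)\,|\ell|^2\}\le\tfrac12.$$
Rescale, and use $\sum_i a_i^\rho\le(\sum_i a_i)^\rho$. With $\lambda=C_1\ln^2(2M)$, it follows that every $D$-sparse lattice of rank at most $M$ satisfies
$$\sum_{\ell\in\mathcal L\setminus\{0\}}\exp\{-\rho\lambda|\ell|^2/D^2\}\le2^{-\rho}\qquad\text{for all }\rho\ge1.\tag{2}$$

## 3. The Spectrum at Fine Scales

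The first proposition says that rearranging particles among the lowest $O(\ln^2(1/\eta))$ levels can change the energy by about $\eta$. This remains true when half of the possible occupation patterns are forbidden.

**Proposition 1.** *There are constants $C_0$ and $\eta_0\in(0,1)$, depending only on $\alpha$, with the following property. For every $0<\eta\le\eta_0$ there is an integer $B\ge1$ such that every set $\mathcal G\subseteq\{0,1\}^B$ with $|\mathcal G|\ge2^{B-1}$ contains vectors $a,a'$ of equal Hamming weight for which*
$$\frac\eta2\le\Bigl|\sum_{b=0}^{B-1}(a_b-a'_b)\,\mathcal H(x+54b)\Bigr|\le\frac{5\eta}4\tag{3}$$
*for some integer $x\ge1$ with $x+54B\le C_0\ln^2(1/\eta)$.*

Making the sum in (3) *small* is the pigeonhole argument familiar from the Prouhet–Tarry–Escott problem [9]. To give it a *prescribed* size, we slide the pattern along the spectrum. The lower bound needed for this adapts the test polynomials of Borwein, Erdélyi and Kós [10].

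**Proposition 2.** *There are constants $c_0,c,C>0$, depending only on $\alpha$, with the following property. Let $M\ge C$, and let $P$ be any law on the positive integers with $P(x)\ge w$ for all $x\le M$. Put $\phi(t)=\mathbf E\,e^{2\pi it\mathcal H(X)}$ and $T=e^{c_0\sqrt M}$. If $C\ln^5M\le Nw\le M$, then*
$$\int_{M^{-1/2}\le|t|\le T}|\phi(t)|^N\,dt\le C\exp\Bigl\{-\frac{cNw}{\ln^5M}\Bigr\}.\tag{4}$$

Both proofs are given in Appendix A.

The point of (4) is that a polylogarithmic mean occupation $Nw$ per level suffices. A bound at individual frequencies would have to overcome the length $T$ of the range of integration, which would cost an additional factor $\sqrt M$ in $N$.

We avoid this cost as follows. If (4) failed, the reverse Minkowski theorem would produce a dense lattice of near-periods of the spectrum. Whatever its rank, such a lattice forbids energy changes of one particular size $\eta$, and this contradicts Proposition 1.

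## 4. Equivalence of Ensembles in Thin Shells

### 4.1 Counting the Micro-States

**Theorem 1.** *Fix $\alpha\ge0$ and a compact set $K\subset(1,\infty)$. Uniformly for $\beta\in K$, $E=N\epsilon(\beta)$ and*
$$\exp\{-N^{1/(2\beta)}/\ln^4N\}\le\Delta\le1,\tag{5}$$
*we have, as $N\to\infty$,*
$$\Omega_N(E,\Delta)=\bigl(1+O(N^{-1/2})\bigr)\,\frac{e^{\beta\Delta}-1}{\beta}\cdot\frac{e^{Ns(\epsilon)}}{\sqrt{2\pi Nv}}.\tag{6}$$
*Moreover, if $m=o(N)$, then under the uniform distribution on the shell, the law of $(X_1,\ldots,X_m)$ is within $o(1)$ of $P_\beta^{\otimes m}$ in total variation.*

Since $\beta$ varies continuously, there are no exceptional energies. For $\alpha=0$, the left side of (6) is the sum of the $N$-fold divisor function over the interval $(e^E,e^{E+\Delta}]$.

*Proof.* Take $M=\lfloor(N/\ln^7N)^{1/\beta}\rfloor$ and $w=P_\beta(M)$. Then $Nw\asymp\ln^7N$, and the right side of (4) is at most $Ce^{-c\ln^2N}$.

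Let $I$ be an interval of length $|I|\ge N/T$. Selberg's construction [11] gives continuous integrable functions $f_-\le\mathbf 1_I\le f_+$ whose Fourier transforms vanish outside $[-T,T]$ and which satisfy $\int|f_\pm-\mathbf 1_I|=1/T$. Hence
$$\mathbf E f_\pm(S_N)=\int_{-T}^T\hat f_\pm(t)\phi(t)^N\,dt,\qquad|\hat f_\pm-\hat{\mathbf 1}_I|\le\frac{|I|}N,\qquad|\hat{\mathbf 1}_I|\le|I|.$$

By (4), the range $|t|\ge M^{-1/2}$ contributes $O(|I|e^{-c\ln^2N})$.

The variance of $\mathcal H(X)$ is bounded above and below, and its third absolute central moment is bounded. On $|t|\le M^{-1/2}$ we therefore have the standard estimate [12, Ch. V, Lemma 1]
$$\bigl|\phi(t)^N-e^{2\pi iN\epsilon t-2\pi^2Nvt^2}\bigr|\le CN|t|^3e^{-cNt^2},$$
whose integral is $O(1/N)$. The Gaussian term has a negligible integral outside this range, because $N/M\ge\ln^7N$. Fourier inversion now gives
$$\Pr\{S_N\in I\}=\frac1{\sqrt{2\pi Nv}}\Bigl[\int_Ie^{-(y-N\epsilon)^2/(2Nv)}\,dy+O\bigl(|I|N^{-1/2}\bigr)\Bigr].\tag{7}$$

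Split a shell $(E',E'+\Delta]$ into $N$ equal intervals. Condition (5) gives $\ln(N^2/\Delta)=o(\sqrt M)$, so (7) applies to each of them. On each, the weight $e^{\beta(S_N-E')}$ is constant up to a factor $1+O(1/N)$. The same reasoning applies with any $n\in[N/2,N]$ in place of $N$. Thus, uniformly in $E'$,
$$p_n(E')=\frac{e^{\beta\Delta}-1}{\beta\sqrt{2\pi nv}}\Bigl[e^{-(E'-n\epsilon)^2/(2nv)}+O(N^{-1/2})\Bigr].\tag{8}$$
Taking $n=N$ and $E'=E$, and using (1), we obtain (6).

By (1), the micro-canonical probability of $(x_1,\ldots,x_m)$ equals its canonical probability times
$$p_{N-m}\Bigl(E-\sum_{i\le m}\mathcal H(x_i)\Bigr)\Big/p_N(E).$$
By (8), this ratio is $1+o(1)$ whenever $|\sum_{i\le m}\mathcal H(x_i)-m\epsilon|\le(mN)^{1/4}$. By Chebyshev's inequality, that event has canonical probability $1-o(1)$. This proves the last assertion. $\Box$

The last step is the usual passage from a local limit theorem to a conditional limit theorem [13].

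### 4.2 The Truncated System and Smooth Numbers

**Corollary 1.** *There are absolute constants $c,y_0>0$ such that, whenever $y\ge y_0$ and $\ln x\ge y\ln^9y$, the interval $(x,x+xe^{-c\sqrt y}]$ contains an integer with no prime factor above $y$.*

*Proof.* Let $\alpha=0$ and $M=\lfloor y\rfloor$. Let $P$ be uniform on $\{1,\ldots,M\}$, and take $N=\lceil M\ln^7M\rceil$ and $w=1/M$. The variance of $\ln X$ tends to $1$, its third absolute central moment is bounded, and $Nw\asymp N/M\asymp\ln^7N$. The derivation of (7) therefore applies, with $\epsilon\le\ln M$ now the mean of $\ln X$.

Since $N\epsilon\le y\ln^9y$, there is an integer $j\ge0$ with $\ln(x/2^j)\in[N\epsilon,N\epsilon+\ln2)$. By (7), the interval of length $N/T$ just to the right of $\ln(x/2^j)$ has positive probability. It thus contains $\ln n$ for some product $n$ of integers not exceeding $M$. The integer $2^jn$ lies in $(x,xe^{N/T}]$, and $e^{N/T}\le1+e^{-c\sqrt y}$ for a suitable $c$. $\Box$

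Much shorter intervals can be reached when $y$ is a sufficiently large power of $\ln x$, by using [7]; see [14]. Corollary 1 concerns the opposite range, where $y$ is smaller than $\ln x$.

## 5. Thinner Shells: A Transition at the Exponent $1/\beta$

Write $\Delta=e^{-k}$. In the range of Theorem 1, $\ln\Omega_N=Ns(\epsilon)-k+O(\ln N)$. In much thinner shells, the coefficient of $k$ changes from $1$ to $\beta$. Below, *almost every $E$* means every $E\in[N\epsilon,N\epsilon+1]$ outside a set of Lebesgue measure $o(1)$.

**Theorem 2.** *Fix $\alpha\ge0$ and $\beta>1$, and let $\epsilon=\epsilon(\beta)$. Let $k=k_N$ satisfy $k/\ln N\to\infty$ and $k/N\to0$.*

*(a) Uniformly for $E\in[N\epsilon,N\epsilon+1]$,*
$$\ln\Omega_N(E,e^{-k})\ge Ns(\epsilon)-\beta k-o(k).$$

*(b) If $k/N^{1/\beta}\to\infty$, then for almost every $E$,*
$$\ln\Omega_N(E,e^{-k})=Ns(\epsilon)-\beta k+o(k).$$

*(c) If $\alpha=0$ and $k=N^\gamma$ with $0<\gamma<1/\beta$, then for every fixed $\theta<(\beta-1)(1/\beta-\gamma)/8$ and almost every $E$,*
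$$\ln\Omega_N(E,e^{-k})\ge Ns(\epsilon)-(\beta-\theta)k.$$

*Proof.* Let $q(E)=\Pr\{E<S_N\le E+\Delta\}$ under $P_\beta$. By (1),
$$\ln\Omega_N(E,\Delta)=Ns(\epsilon)+\ln q(E)+O(1),$$
so it suffices to estimate $q(E)$.

We first note that for $N/3\le n\le N$ and $|E'-n\epsilon|=O(k+\sqrt N)$,
$$\Pr\{E'<S_n\le E'+1\}\ge e^{-o(k)}.\tag{9}$$
Indeed, put $\epsilon'=E'/n$ and apply Theorem 1 with width $1$. The probability is at least
$$\exp\{-n[\beta\epsilon'+\ln Z(\beta)-s(\epsilon')]-O(\ln N)\}.$$
The bracket is $O((\epsilon'-\epsilon)^2)$, because $s'(\epsilon)=\beta$. The exponent is therefore $O(k^2/N+\ln N)=o(k)$ in absolute value.

*Part (a).* By (9), the quantity $y=E-S_{N-1}$ lies in $[k+1,k+2)$ with probability at least $e^{-o(k)}$. The interval $(e^y,e^{y+\Delta}]$ then has length greater than $1$, so it contains $x+\alpha$ for some positive integer $x$. The last particle takes this value with probability at least $ce^{-\beta k}$.

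*Part (b).* We bound the Rényi entropy of the occupation numbers, in the spirit of guessing inequalities [15]. Fix $1<b<\beta$; constants in this part may depend on $b$. Let $\pi_\mu$ be the Poisson law with mean $\mu$, and put $\mu_x=NP_\beta(x)$. The occupation vector $\mathbf n$ satisfies
$$\Pr\{\mathbf n\}=\frac{\prod_x\pi_{\mu_x}(n_x)}{\pi_N(N)}\le e\sqrt N\prod_x\pi_{\mu_x}(n_x).$$

For $\mu\le1$, the sum $\sum_j\pi_\mu(j)^{1/b}$ is at most $1+C\mu^{1/b}$. For $\mu\ge1$ it is at most $C\mu$, because $\pi_\mu(j)\le2^{-j}$ for $j\ge6\mu$. Since $\mu_x\asymp Nx^{-\beta}$ and $\beta/b>1$,
$$\ln\sum_{\mathbf n}\Pr\{\mathbf n\}^{1/b}\le O(\ln N)+\sum_{\mu_x\ge1}\ln(C\mu_x)+C\sum_{\mu_x<1}\mu_x^{1/b}=O(N^{1/\beta}).$$

The energy is a function of $\mathbf n$, and $p\mapsto p^{1/b}$ is subadditive. Hence
$$\int q(E)^{1/b}\,dE\le\Delta\sum_{\mathbf n}\Pr\{\mathbf n\}^{1/b}\le e^{-k+o(k)}.$$
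By Markov's inequality, $q(E)\le e^{-bk+o(k)}$ outside a set of measure $1/N$. Let $b\uparrow\beta$ slowly, and combine with (a).

*Part (c).* The idea is that moderately large primes, which occur anyway, can do part of the work of the large particle. Fix $a\in(\gamma,1/\beta)$, and put
$$Y=N^a,\qquad\nu=\Bigl\lfloor\frac k{4\ln N}\Bigr\rfloor,\qquad L=\lfloor N^{a-\gamma}\rfloor,\qquad A=Y^\nu.$$
By the prime number theorem, $(Y,2Y]$ contains $\nu$ disjoint pools of $L$ primes each. Let $\mathcal E$ be the event that each pool contains the value of one of the first $\lfloor N/2\rfloor$ particles. Since $a\beta<1$, we have $\Pr(\mathcal E)\to1$.

On $\mathcal E$, select the first particle that falls in each pool. Let $Q$ be the product of the selected values, so that $A<Q\le2^\nu A\le e^{k/4}$. Write
$$S_N=\ln Q+\ln X_N+W.$$
Given the pool memberships of all particles, the selected values are independent, have the laws $P_\beta(\cdot\mid\text{pool})$, and are independent of the other particles. Thus $Q$, $X_N$ and $W$ are independent given $\mathcal E$.

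Put
$$k'=k-\tfrac\nu2\ln L\ge\tfrac78k,\qquad R=Ae^{k'},\qquad h=R\Delta=AL^{-\nu/2}.$$
Let $\mathcal E'$ be the event that $\mathcal E$ holds and $N\epsilon-\ln R-1<W\le N\epsilon-\ln R$. Apply Chebyshev's inequality to the first $\lfloor N/2\rfloor$ particles, and (9) to the following ones up to $N-1$. This gives $\Pr(\mathcal E')\ge e^{-o(k)}$.

On $\mathcal E'$, the number $\xi=e^{E-W}$ lies in $[R,e^2R]$. If $Q$ has a multiple $Qm$ in $(\xi,\xi+h]$, then $m\le9e^{k'}$, and $X_N=m$ places $S_N$ in the shell. Given $\mathcal E'$ and $W$, the shell therefore has probability at least $ce^{-\beta k'}U(\xi)$, where
$$U(\xi)=\Pr\{Q\text{ has a multiple in }(\xi,\xi+h]\mid\mathcal E\}.$$

We compute two moments of $U(\xi)$ for $\xi$ uniform on $[R,e^2R]$. Below, $Q'$ is an independent copy of $Q$, and $g=\gcd(Q,Q')$. For given $Q$ and $Q'$, the indicators involved are periodic in $\xi$ with period at most $4^\nu A^2=o(R)$. Their averages are thus $1+o(1)$ times their averages over a period.

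Since $h<Q$, the mean of $U$ is asymptotic to
$$\mu:=h\,\mathbf E\{1/Q\}\ge2^{-\nu}L^{-\nu/2}.$$
Each difference $jg$ between a multiple of $Q$ and a multiple of $Q'$ occurs once per period $QQ'/g$. Hence both have a multiple in $(\xi,\xi+h]$ on a set of density
$$\frac g{QQ'}\sum_{j\in\mathbb Z}(h-|j|g)_+\le\frac{h^2+hg}{QQ'}.$$
Within a pool, each prime has conditional probability at most $2^\beta/L$. Consequently $\mathbf Eg\le(1+2^{\beta+1}Y/L)^\nu\le C^\nu AL^{-\nu}$. The second moment of $U$ is therefore at most
$$(1+o(1))\bigl(\mu^2+C^\nu L^{-3\nu/2}\bigr)=(1+o(1))\mu^2.$$
So $U(\xi)\ge\mu/2$ outside a fraction $o(1)$ of $[R,e^2R]$.

For each admissible $W$, the values of $E$ that give an exceptional $\xi$ have measure $o(1)$, uniformly in $W$. By Fubini's theorem and Markov's inequality, for almost every $E$ the number $\xi$ is non-exceptional with conditional probability at least $1/2$ given $\mathcal E'$. For such $E$,
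$$\ln q(E)\ge-\beta k'-\tfrac\nu2\ln L-o(k)=-\beta k+\tfrac18(\beta-1)(a-\gamma)k-o(k).$$
Taking $a$ close to $1/\beta$ completes the proof. $\Box$

## 6. Summary and Outlook

For shells of width $\exp\{-N^\gamma\}$, the integer gas has at least two regimes. When $\gamma<1/(2\beta)$, every shell contains the number of micro-states that thermodynamics predicts. When $1/\beta<\gamma<1$, almost every shell contains exponentially fewer, and configurations with one particle of energy about $N^\gamma$ already account for the count to exponential order. For the zeta distribution, the second regime does not extend below $\gamma=1/\beta$.

We have not proved that (6) holds up to $\gamma=1/\beta$, although we expect this for the zeta distribution. The loss comes from Proposition 1, which uses order $k^2$ levels to resolve the scale $e^{-k}$, where counting suggests that $k^{1+o(1)}$ should suffice. The standard argument under the Riemann hypothesis needs primes up to the same size $k^2$. A version of Proposition 1 with $k^{1+o(1)}$ levels would close the gap, because the proof of Proposition 2 would then apply with $\ln T=M^{1-o(1)}$.

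## Appendix A

*Proofs of Propositions 1 and 2*

**Proof of Proposition 1.** Let $\kappa=\ln(1/\eta)$, which we may assume to be large. Put
$$r=\Bigl\lfloor\frac\kappa{16\ln6}\Bigr\rfloor,\qquad B=\Bigl\lfloor\frac{r^2}2\Bigr\rfloor,\qquad d=9r.$$
Then $6^{-16(r+1)}<\eta\le6^{-16r}$. For $u\in\{-1,0,1\}^B$, define
$$\mu_j(u)=\sum_bu_b(b/B)^j,\qquad F(z)=\sum_bu_b\ln(1+zb/B),\qquad F_d(z)=\sum_{j=1}^d\frac{(-1)^{j-1}\mu_j(u)}jz^j,$$
with $\mu_0(u)=\sum_bu_b$. Since $|\mu_j|\le B$,
$$|F(z)-F_d(z)|\le B\,6^{-18r}\le\eta/4\qquad(0\le z\le1/36).\tag{A.1}$$

*A lower bound.* Suppose that $u\ne0$ and $\mu_0(u)=0$. With $\mathsf T_r$ the Chebyshev polynomial, let
$$f(y)=\Bigl(\frac{1-\mathsf T_r(1-2y)}{2r^2y}\Bigr)^2.$$
This is a polynomial of degree less than $2r$, with $f(0)=1$ and $0\le f(y)\le(r^2y)^{-2}$ on $(0,1]$. Hence $\sum_{i=1}^Bf(i/B)\le\pi^2/24<1/2$. If $b_0$ is the first index with $u_{b_0}\ne0$, it follows that
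$$\Bigl|\sum_bu_bf\bigl((b-b_0)/B\bigr)\Bigr|\ge\tfrac12.$$

The absolute values of the coefficients of $\mathsf T_r(1-2y)$ sum to $\mathsf T_r(3)\le6^r$. Those of $f(y-b_0/B)$ therefore sum to at most $4^r36^r=144^r$. Thus $|\mu_j(u)|\ge\frac12144^{-r}$ for some $1\le j\le2r$.

A polynomial of degree at most $d$ that is bounded by $1$ on $[0,1]$ is bounded by $(3+\sqrt8)^d$ on the unit circle, by Bernstein's lemma. Its coefficients are therefore at most $6^d$. Applying this to $F_d(y/36)$ and using $144\cdot36^2=\frac23\,6^7$, we get
$$\max_{[0,1/36]}|F_d|\ge\frac{6^{-9r}\,144^{-r}\,36^{-2r}}{4r}\ge6^{-16r}\ge\eta.\tag{A.2}$$

*An upper bound.* Let $z_0=e^{-J}$, where $J$ is a large absolute constant. Classify the vectors $a\in\mathcal G$ by their Hamming weight and by the integer parts of $2d\,\mu_j(a)z_0^j/\eta$ for $1\le j\le d$.

Since $2dB/\eta\le e^{2\kappa}$, the $j$th integer part takes at most $e^{3\kappa}$ values, and it is zero when $j>2\kappa/J$. There are thus at most $(B+1)e^{6\kappa^2/J}$ classes. As $B\asymp\kappa^2$, this is less than $2^{B-1}$ if $J$ is large enough.

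Some class therefore contains distinct vectors $a,a'$. For $u=a-a'$ we have $\mu_0(u)=0$ and
$$\max_{[0,z_0]}|F_d|\le\eta/2.\tag{A.3}$$

*The crossing.* By (A.2) and (A.3), there is a least $z_*>0$ with $|F_d(z_*)|=\eta$, and $z_0<z_*\le1/36$. Markov's inequality for polynomials gives $|F_d'|\le2d^2\eta/z_*$ on $[0,z_*]$.

Let $x=\lceil54B/z_*-\alpha\rceil$ and $z=54B/(x+\alpha)$. Then $x\ge1$ and $x+54B\le C_0\kappa^2$. Also
$$0\le1-\frac z{z_*}\le\frac1{x+\alpha}\le\frac1{36\cdot54B}.$$
Hence $|F_d(z)-F_d(z_*)|\le r^2\eta/(12B)\le\eta/4$, and so $3\eta/4\le|F_d(z)|\le\eta$.

Because $\sum_bu_b=0$, we have $\sum_bu_b\mathcal H(x+54b)=F(z)$. Now (A.1) yields (3). $\Box$

**Proof of Proposition 2.** Put $\sigma^2=8Nw$ and $h=(\mathcal H(1),\ldots,\mathcal H(M))$. Let $V\subset\mathbb R^M$ be the hyperplane of vectors with coordinate sum zero. Let $h_0$ and $\mathcal A$ be the orthogonal projections of $h$ and $\mathbb Z^M$ onto $V$. Then $\mathcal A$ is a lattice, and $|h_0|^2\ge cM$.

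*Reduction to a lattice sum.* Choose $\vartheta$ with $\phi(t)=|\phi(t)|e^{2\pi i\vartheta}$. Since $1-\cos2\pi y\ge8\operatorname{dist}(y,\mathbb Z)^2$,
$$|\phi(t)|\le1-8w\sum_{x\le M}\operatorname{dist}\bigl(t\mathcal H(x)-\vartheta,\mathbb Z\bigr)^2\le1-8w\operatorname{dist}(th_0,\mathcal A)^2.$$
Hence
$$|\phi(t)|^N\le\sum_{m\in\mathcal A}e^{-\sigma^2|m-th_0|^2}.\tag{A.4}$$
The term $m=0$ contributes at most $Ce^{-c\sigma^2}$ to (4).

For $m\in V$, write $m=\tau(m)h_0+m_\perp$ with $m_\perp\perp h_0$. Define the injective linear map
$$\Phi(m)=\Bigl(m_\perp,\frac{\tau(m)}{\sigma T}\Bigr)\in\mathbb R^{M+1},$$
and let $\mathcal L=\Phi(\mathcal A)$. For $|t|\le T$ we have $\tau^2/T^2\le2+2(t-\tau)^2$. Since also $\sigma^2|h_0|^2\ge3$,
$$e^{-\sigma^2|m-th_0|^2}\le e^2\,e^{-\sigma^2|\Phi(m)|^2}\,e^{-(t-\tau(m))^2}.$$
The terms $m\ne0$ thus contribute at most $C\sum_{\ell\in\mathcal L\setminus\{0\}}e^{-\sigma^2|\ell|^2}$.

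With $\lambda$ as in (2), set
$$D^2=\frac1{200\lambda\log_2(2M)}.$$
We claim that $\mathcal L$ is $D$-sparse. Given the claim, (2) with $\rho=\sigma^2D^2/\lambda\asymp Nw/\ln^5M$ proves (4).

*A dense sublattice has a sparse dual.* Suppose that the claim is false. Only finitely many sublattices have determinant below a given bound. We may therefore choose a nonzero sublattice $\mathcal L_0\subseteq\mathcal L$ that minimizes $(\det\mathcal L_0)^{1/\operatorname{rank}\mathcal L_0}$. Call the minimum $D_0<D$.

Let $\mathcal L_0^*$ be the dual lattice in the span of $\mathcal L_0$. Every primitive sublattice $\mathcal L'\subseteq\mathcal L_0^*$ satisfies
$$\det\mathcal L'=\frac{\det(\mathcal L_0\cap\mathcal L'^\perp)}{\det\mathcal L_0}\ge D_0^{-\operatorname{rank}\mathcal L'}.$$
So $\mathcal L_0^*$ is $(1/D)$-sparse. In particular, its nonzero vectors have length at least $1/D$. Also, (2) with $\rho=\log_2(2M)$ gives
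$$\sum_{\ell\in\mathcal L_0^*\setminus\{0\}}e^{-|\ell|^2/200}\le\frac1{2M}.\tag{A.5}$$

On the span of $\mathcal L_0$, consider the norm
$$\|\xi\|=\max_{\ell\in\mathcal L_0^*\setminus\{0\}}\frac{2\langle\xi,\ell\rangle}{|\ell|^2},$$
whose unit ball is the Voronoi cell of $\mathcal L_0^*$. We have $\|\xi\|\le2D|\xi|$ for all $\xi$, and $\|\ell\|\ge2$ for all nonzero $\ell\in\mathcal L_0^*$.

*A forbidden energy scale.* Let $\Pi$ be the orthogonal projection onto the span of $\mathcal L_0$, and put $y=\Pi(0,\sigma T)$. For $u\in\mathbb Z^M\cap V$, define
$$\ell(u)=\Pi(u,0)+\langle u,h\rangle\,y.$$
If $m\in\mathcal A$ and $\Phi(m)\in\mathcal L_0$, then
$$\langle\ell(u),\Phi(m)\rangle=\langle u,m_\perp\rangle+\tau(m)\langle u,h\rangle=\langle u,m\rangle\in\mathbb Z.\tag{A.6}$$
Hence $\ell(u)\in\mathcal L_0^*$.

Put $\eta=1/\|y\|\in(0,\infty]$. When $\eta$ is finite, no $u\in\mathbb Z^M\cap V$ can satisfy
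$$\|\Pi(u,0)\|\le\tfrac15\qquad\text{and}\qquad\tfrac\eta2\le|\langle u,h\rangle|\le\tfrac{5\eta}4,\tag{A.7}$$
since that would give $0<\|\ell(u)\|<2$. We reach a contradiction for each possible value of $\eta$. Let $\mathbf e_x$ denote the standard basis vectors, and note that $D\to0$ as $M\to\infty$.

*Case 1: $\eta>1$.* For $u=\mathbf e_{x+1}-\mathbf e_x$ we have $\|\ell(u)\|\le2\sqrt2D+\ln2<2$, so $\ell(u)=0$. These vectors $u$ span $V$. Then (A.6) forces $\mathcal L_0=\{0\}$, a contradiction.

*Case 2: $\eta_0<\eta\le1$.* Let $x_0=\lceil2/\eta_0\rceil$ and $\delta_0=\mathcal H(x_0+1)-\mathcal H(x_0)\le\eta_0/2$. The vector
$$u=\lfloor\eta/\delta_0\rfloor(\mathbf e_{x_0+1}-\mathbf e_{x_0})$$
has bounded length and satisfies $\eta/2\le\langle u,h\rangle\le\eta$. It thus satisfies (A.7) for large $M$.

*Case 3: $\eta\le\eta_0$.* We have $1/\eta\le2D\sigma T\le\sqrt{8M}\,T$. If $c_0$ is small enough, it follows that $C_0\ln^2(1/\eta)\le M$. Take $B$ from Proposition 1.

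For $a\in\{0,1\}^B$ and each integer $x\ge1$ with $x+54B\le M$, set
$$\xi_x(a)=\Pi\Bigl(\sum_b\bigl(a_b-\tfrac12\bigr)\mathbf e_{x+54b},\ 0\Bigr).$$
Let $a$ be uniformly distributed. For each nonzero $\ell\in\mathcal L_0^*$, Hoeffding's inequality gives
$$\Pr\bigl\{\langle\xi_x(a),\ell\rangle>|\ell|^2/20\bigr\}\le e^{-|\ell|^2/200}.$$
We take a union bound over the faces of the Voronoi cell, as in [16]. By (A.5), $\Pr\{\|\xi_x(a)\|>1/10\}\le1/(2M)$. A second union bound, over $x$, shows that
$$\mathcal G=\{a:\|\xi_x(a)\|\le1/10\text{ for all admissible }x\}$$
has at least $2^{B-1}$ elements.

Apply Proposition 1 to $\mathcal G$, and put $u=\sum_b(a_b-a_b')\mathbf e_{x+54b}\in\mathbb Z^M\cap V$. Then $\Pi(u,0)=\xi_x(a)-\xi_x(a')$ has norm at most $1/5$. Together with (3), this gives (A.7), a contradiction.

The claim follows, and with it the proposition. $\Box$

## Appendix B

*Background: What Zero-Free Regions Give*

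This appendix recalls the standard calculation behind the comparisons in the Introduction. It is not used in our proofs.

Let $\alpha=0$, and let $\Lambda$ be the von Mangoldt function. The Euler product gives
$$\ln\frac{|\zeta(\beta+it)|}{\zeta(\beta)}=-\sum_{n\ge2}\frac{\Lambda(n)\,(1-\cos(t\ln n))}{n^\beta\ln n}.$$
Suppose that $\zeta$ has no zeros with real part above $\Theta$, where $1/2\le\Theta<1$. The explicit formula then gives
$$\sum_n\Lambda(n)n^{-it}e^{-n/z}=\Gamma(1-it)z^{1-it}+O\bigl(z^\Theta\ln(|t|+2)\bigr).$$
The primes of size up to about $z$ therefore show cancellation for $|t|\ge1$ and $\ln|t|\le cz^{1-\Theta}$. This is the source of the exponents $1/8$ and $1/2$ quoted for smooth numbers.

In this range of $t$,
$$\frac{|\zeta(\beta+it)|}{\zeta(\beta)}\le\exp\{-cz^{1-\beta}/\ln z\}.$$
To cover frequencies up to $e^k$, one takes $z\asymp k^{1/(1-\Theta)}$ and needs $Nz^{1-\beta}/\ln z\ge Ck$. The resulting exponent is
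$$\Bigl(1+\frac{\beta-1}{1-\Theta}\Bigr)^{-1}.$$
It equals $1/(8\beta-7)$ for $\Theta=7/8$, and $1/(2\beta-1)$ for $\Theta=1/2$. The exponent $1/(2\beta)$ of Theorem 1 exceeds the former exactly when $\beta>7/6$.
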